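# A law of the triple logarithm for infinitely many armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that draws arms from an infinite reservoir and recommends one of them after $n$ pulls. When the fraction of $\varepsilon$-optimal arms is of order $\varepsilon^\beta$ with $\beta<2$, the best typical simple regret $r_n$ is known to be of order $n^{-1/2}$. We determine how small $r_n$ can be kept along a whole run. On every smooth reservoir whose best arm has variance $\sigma^2>0$, every algorithm satisfies
$$\limsup_{n\to\infty}\frac{\sqrt n\,r_n}{\sqrt{2\log\log n}\,\log\log\log n}\ge\sigma\quad\text{almost surely},$$
and a single algorithm with no parameters attains equality for all $\beta<2$. We also find the optimal regret at confidence $1-\delta$, with its exact leading constant as $\delta\to0$. Finally, we give the corresponding rates for $\beta>2$, and an example showing that $\beta$ alone does not determine the almost sure rate.

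## 1. Introduction

In many selection problems there are far more candidates than measurements. The *infinitely many armed bandit* of Berry et al. (1997) models this situation. At each step, the learner pulls either an arm that it already holds or a new arm drawn from a reservoir. The difficulty is usually described by an exponent $\beta$ such that a new arm is $\varepsilon$-optimal with probability of order $\varepsilon^\beta$.

Carpentier and Valko (2015) introduced the *simple regret* $r_n$ in this model and showed that its rate is $n^{-1/\max(2,\beta)}$, up to logarithms. For $\beta<2$, their bound for the algorithm SiRI is
$$r_n=\mathcal O\big(n^{-1/2}\log(1/\delta)(\log\log(1/\delta))^{96}\big)\quad\text{with probability }1-\delta.\tag{1}$$
Their lower bound concerns a constant probability, and their anytime bound has an extra $\operatorname{polylog}n$ factor. The later anytime algorithms of Zhao et al. (2023) and Pilliat (2025) cover more general reservoirs, and their guarantees also lose logarithmic factors.

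This leaves two questions. What is the right dependence on $\delta$ in (1)? And what rate can hold at all large times of a single run? The rate $n^{-1/2}$ is that of estimating one mean, so one might expect the answers $\sqrt{\log(1/\delta)/n}$ and $\sqrt{\log\log n/n}$. We show that neither is attainable.

- We prove that the best regret at confidence $1-\delta$ is $(1+o(1))\,\sigma\sqrt{2\log(1/\delta)/n}\,\log\log(1/\delta)$. The exponents $1$ and $96$ in (1) can therefore be lowered to $1/2$ and $1$, and no further.
- We prove the almost sure law stated in the abstract. The lower bound holds even if the learner knows the reservoir. The matching algorithm knows neither $\beta$, $\sigma$, the best mean, nor the horizon.
- We provide three extensions:
  - For $\beta>2$, the almost sure rate is $(\log\log n/n)^{1/\beta}$.
  - For each $\beta<2$, there is a reservoir without a density on which the triple logarithm disappears.
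  - For $\beta<2$, it also disappears if the learner only has to estimate the best mean.

The closest work is that of Gong and Sellke (2023), who answered a question of Grossman and Moshkovitz (2016). They consider Bernoulli arms, a fixed target quantile and a fixed accuracy. They show that the optimal budget is asymptotic to $c^{-1}\log(1/\delta)(\log\log(1/\delta))^2$, where $c$ is half a squared Fisher distance. Formally letting the accuracy vanish in this formula suggests our first result. Their theorems, however, concern the regime $\log(1/\delta)=n^{1-o(1)}$, where the accuracy is constant and good arms are not rare. In (1), $\delta$ stays fixed while $n$ grows, and an almost sure law needs $\log(1/\delta)\approx\log\log n$.

We use two ideas from these papers. One is a rejection threshold that falls as an arm is pulled. It is due to Grossman and Moshkovitz, and was made sharp by Gong and Sellke. The other, due to Gong and Sellke, is to prove a Bayesian lower bound by making all empirical means decline slowly. What we add is an analysis whose error terms depend on neither the budget nor the number of arms tried, and a conditional form of the lower bound that can be applied repeatedly along one run.

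## 2. Setting

**Learning setting.** New arms are independent draws from the reservoir, and an arm is pulled when it is drawn. Given the arms, all rewards are independent. Let $\bar\mu^*$ be the essential supremum of the means. The *gap* of an arm with mean $\mu$ is $\Delta=\bar\mu^*-\mu$, and $F$ is the distribution function of the gap of a new arm. After $n$ pulls, the learner recommends an arm that it has drawn, and $r_n$ is the gap of this arm. An *anytime* algorithm recommends after every pull. Algorithms may be randomized.

**Assumption on the samples.** We fix the scale as follows. Rewards in $[-1,1]$ are a special case.

**Assumption 1.** Every arm has mean $\mu\in[-1,1]$ and satisfies $\mathbb Ee^{\lambda(X-\mu)}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

The variance at the top of the reservoir is
$$\sigma^2=\lim_{x\downarrow0}\operatorname{ess\,sup}\{\operatorname{Var}(\nu):\nu\text{ is an arm with gap at most }x\}\le1.$$

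**Assumptions on the reservoir.** The upper bounds use the regularity condition of Carpentier and Valko.

**Assumption 2 ($\beta$-regularity).** There are $E,E'>0$ such that $Ex^\beta\le F(x)\le E'x^\beta$ for $0\le x\le2$.

The lower bounds hold for each individual reservoir of the following kind.

**Assumption 3 (smooth reservoir).** There are a nondegenerate law $\nu_0$ and an interval $I\subseteq[0,\infty)$ containing $0$ such that the laws $\nu_z(dx)\propto e^{-zx}\nu_0(dx)$, $z\in I$, satisfy Assumption 1. A new arm is $\nu_z$, with $z$ drawn from a law $\pi$ on $I$. On some interval $[0,2b]$, $\pi$ has a density lying between two positive multiples of $z^{\beta-1}$.

In this case Assumption 2 holds, and $\bar\mu^*$ and $\sigma^2$ are the mean and variance of $\nu_0$. For examples, let $U$ have the beta law $\mathrm B(1,\beta)$, which is uniform when $\beta=1$. One may take unit Gaussian arms with mean $U$, Bernoulli arms with mean $pU$ for a fixed $p\in(0,1)$, or $\pm1$-valued arms with mean $U-1$.

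## 3. Main results

We first state the lower bounds, and then give an algorithm that matches them. We write $L=\log(1/\delta)$, $\ell=\log L$, and
$$\Psi(n,L)=\sqrt{\frac{2L}{n}}\,\log L,\qquad\Phi(n)=\Psi(n,\log\log n).$$

### 3.1 Lower bounds

The following theorem is proved in Appendix C.

**Theorem 1 (Lower bounds).** Fix a reservoir satisfying Assumption 3, with any $\beta>0$.

(a) For every $\eta>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$, all $n\ge L\ell^3$ and every algorithm,
$$\mathbb P\big(r_n>(1-\eta)\sigma\Psi(n,L)\big)>\delta.$$

(b) Every anytime algorithm satisfies $\limsup_n r_n/\Phi(n)\ge\sigma$ almost surely.

**Remark 1.** The source of the extra logarithm is easiest to see with unit Gaussian noise. Suppose that every reward is lower by $a$ than the learner's current posterior predicts. Over $n$ pulls, this has probability about $e^{-na^2/2}$, which is $\delta$ for $a=\sqrt{2L/n}$. The $t$-th such reward of an arm lowers its posterior mean by about $a/t$, and the next reward is lower by $a$ than this new prediction. Between $t\approx a^{-2}$ and $t\approx n$, the decrements add up to about $a\log L$. Arms with many pulls thus end up bad, while arms with few pulls remain too uncertain to recommend.

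### 3.2 FaTE and its upper bounds

**The FaTE algorithm.** Falling Threshold Elimination has three layers. Let $\gamma=\max(2,\beta)$, so that $\gamma=2$ for every $\beta<2$, and let $H_j=\sum_{i\le j}1/i$. The first layer looks for an $h$-optimal arm at moderate confidence. It eliminates arms over geometric scales, in the spirit of Karnin et al. (2013).

> **Algorithm 1: Find$(h,w)$**
>
> Set $D=\max(1,\lceil\log_2(1/h)\rceil)$, $h_k=2^kh$, $d_k=1+\min(k,D-k)$, $m_k=\lceil wd_k/h_k^2\rceil$ and $\theta_D=0$. An arm *passes test $i$* if the average of $m_i$ fresh pulls is at least $\theta_i-3h_i$.
>
> For $k=D,D-1,\dots,1$:
> 1. Submit new arms to tests $D,\dots,k$, dropping each at its first failure, until $\lceil wd_k\rceil$ have survived.
> 2. Pull each survivor $36m_k$ more times. Let $\theta_{k-1}$ be the largest of these new averages.
>
> Return $\theta_0$ and the arm attaining it. If the run is unfinished after $\lceil w^3h^{-\gamma}\rceil$ pulls, return $0$ and the first arm drawn.

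The second layer raises the confidence.

> **Algorithm 2: Stage$(a,L,w)$**
>
> Set $h=(w^5a^2)^{1/\gamma}$, $m=\lceil a^{-2}\rceil$ and $J=\lceil L/w\rceil$.
> 1. Run Find$(h,w)$ $\lceil wL\rceil$ times. Let $\widehat\mu$ be a median of the returned numbers.
> 2. Obtain a *candidate* arm from a new run of Find$(h,w)$.
> 3. For $j=1,\dots,J$, pull the candidate $m$ times, and let $\bar X_j$ be the average of its $jm$ pulls in this step. If $\bar X_j<\widehat\mu-3h-aH_j$, reject it and go back to step 2.
> 4. Return the candidate.
>
> If the run is unfinished after $\lceil8L/a^2\rceil$ pulls, return the first arm drawn.

The third layer removes the horizon.

> **Algorithm 3: FaTE**, with a nondecreasing schedule $L_i\ge3$
>
> Set $\ell_i=\log L_i$, $w_i=\ell_i^{1/5}$, $a_1=\ell_1^{-5/4}$ and $a_{i+1}=a_ie^{-1/\sqrt{w_i}}$.
>
> Run Stage$(a_i,L_i,w_i)$ for $i=1,2,\dots$. Recommend the output of the last completed stage, or the first arm drawn if there is none.

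**Main result.**

**Theorem 2 (Upper bounds).** Let Assumptions 1 and 2 hold with $\beta<2$.

(a) For every $\eta>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $n\ge L\ell^3$, FaTE with $L_i\equiv L$ satisfies
$$\mathbb P\big(r_n>(\sigma+\eta)\Psi(n,L)\big)\le\delta.$$
If $\sigma$ is replaced by $1$, then $\delta_0$ depends only on $\eta,\beta,E,E'$.

(b) FaTE with $L_i=\log(i+20)$ satisfies $\limsup_n r_n/\Phi(n)\le\sigma$ almost surely.

*Short proof sketch.* An accepted candidate has gap at most about $a\ell$, so the issue is the time lost on rejected candidates. A rejection at check $j$ forces $\sum_{i\le j}(\bar X_i-\bar X_j)$ to be large. This statistic is centered whatever the mean of the arm. It follows that losing $t$ pulls has probability about $e^{-a^2t/(2\sigma^2)}$. A typical stage is much shorter than this tail allows, so many stages can be chained at no first-order cost. The full proof is in Appendix B.

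**Discussion.** On a smooth reservoir with $\beta<2$, FaTE has $\limsup r_n/\Phi(n)=\sigma$ almost surely, and no algorithm does better. The constant does not depend on $\beta$ or on the density of good arms. The $\pm1$-valued example has $\sigma=1$, so we also obtain the minimax regret over the bounded class of Carpentier and Valko.

**Corollary 1.** Fix $\beta<2$, $E\le2^{-\beta}$ and $E'\ge1$. Consider all reservoirs with rewards in $[-1,1]$ that satisfy Assumption 2. The smallest regret that can be guaranteed on this class with probability $1-\delta$ is
$$(1+o(1))\sqrt{\frac{2\log(1/\delta)}n}\,\log\log(1/\delta)$$
as $\delta\to0$, uniformly over $n\ge L\ell^3$.

## 4. Extensions

The following results show where the triple logarithm stops being necessary. They are proved in Appendix D.

### 4.1 Case $\beta>2$

Here the cost of encountering a good arm competes with the cost of confirming it.

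**Corollary 2.** Let Assumptions 1 and 2 hold with a known $\beta>2$, and let $\eta>0$. Run FaTE with all $w_i$ equal to a large enough constant, depending on $\eta$ and the reservoir. There are $c,C>0$ such that the following hold.

- For small $\delta$ and $n\ge L\ell^3$, the schedule $L_i\equiv L$ gives $r_n\le(\sigma+\eta)\Psi(n,L)+C(L/n)^{1/\beta}$ with probability at least $1-\delta$. Every algorithm has $r_n>c(L/n)^{1/\beta}$ with probability greater than $\delta$.
- The schedule $L_i=\log(i+20)$ gives $\limsup r_n(n/\log\log n)^{1/\beta}\le C$ almost surely. For every anytime algorithm, this upper limit is at least $c$ almost surely.

Together with Theorem 1, this shows that both terms of the first bound are needed on smooth reservoirs.

### 4.2 Reservoirs without a density

Assumption 3 cannot be replaced by Assumption 2 in Theorem 1.

**Proposition 1.** Let $\beta<2$. Let a new arm be $\mathcal N(-2^{-k},1)$ with probability $(1-2^{-\beta})2^{-k\beta}$, for $k\ge0$. This reservoir satisfies Assumptions 1 and 2 with $\sigma=1$, and an anytime algorithm achieves $r_n=\mathcal O(\sqrt{\log\log n/n})$ on it almost surely.

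The reason is that a threshold can be placed in a hole of the support. A single hole has a similar effect at fixed accuracy (de Heide et al., 2021).

### 4.3 Estimating the best mean

Estimating $\bar\mu^*$ has the same polynomial rate as finding a good arm (Wang et al., 2022). On smooth reservoirs with $\beta<2$, its almost sure rate is strictly better.

**Proposition 2.** Under Assumptions 1 and 2 with $\beta<2$, there is an anytime estimator of $\bar\mu^*$, depending only on $\beta,E,E'$, whose error is $\mathcal O(\sqrt{\log\log n/n})$ almost surely.

**Conclusion.** We determined the high-confidence and almost sure simple regret of smooth reservoirs, with exact constants for $\beta<2$ and up to constants for $\beta>2$. The results are asymptotic, and FaTE is not tuned for practical budgets. We do not determine the rates for $\beta=2$, or for $\sigma=0$ when $\beta<2$.

## Appendix A. Additional notation and tools

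The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $n$, $L$ or the algorithm, and in Lemmas 1 and 2 they do not depend on $a$, $h$ or $w$. We write $S^-=\max(-S,0)$. We use four standard facts.

- **Tails.** Under Assumption 1, an average of $t$ pulls exceeds its mean by $x$ with probability at most $e^{-tx^2/2}$, and likewise downwards.
- **Medians.** Suppose $N$ independent numbers each miss an interval with probability at most $1/4$. Then their median misses it with probability at most $e^{-N/8}$.
- **Restarts.** Repeat i.i.d. trials of cost $T\ge0$ until one is accepted, and let $\lambda>0$. Suppose that $\mathbb E[e^{\lambda T};\text{rejected}]\le q<1$ and that accepted trials cost at most $T_{\max}$. Summing a geometric series shows that the total cost $\tau$ satisfies $\mathbb Ee^{\lambda\tau}\le e^{\lambda T_{\max}}/(1-q)$. The expected number of trials is at most $1/(1-q)$.
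- **Lévy's Borel–Cantelli lemma.** If $A_j\in\mathcal G_j$ for a filtration $(\mathcal G_j)$, then almost surely on $\{\sum_j\mathbb P(A_j\mid\mathcal G_{j-1})=\infty\}$, infinitely many $A_j$ occur.

## Appendix B. Full proof of Theorem 2

### B.1 Roadmap

We analyze the three layers in turn, under Assumptions 1 and 2. We allow any $\beta\ne2$, so that the argument also gives Corollary 2.

### B.2 Finding a candidate

**Lemma 1.** There is $C=C(\beta,E,E')$ such that the following holds for $h\le1/2$ and $w\ge C$. With probability at least $1-C/w$, Find$(h,w)$ returns an arm with gap at most $h$ and a number within $h$ of $\bar\mu^*$.

*Proof.* First ignore the limit on the number of pulls. Call round $k$ *accurate* if $|\theta_i-\bar\mu^*|\le h_i$ for all $i\ge k$. Round $D$ is accurate, because $1\le h_D<2$. Condition on the past at the start of an accurate round $k$, and let $i\ge k$.

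An arm with gap at most $h_k/6$ fails test $i$ with probability at most $e^{-wd_i/2}$. Each value of $d_i$ occurs at most twice, so these probabilities sum to at most $1/2$. A new arm therefore has gap at most $h_k/6$ and survives with probability at least $ch_k^\beta$.

An arm with gap above $5\cdot2^jh_i$, where $j\ge0$, passes test $i$ with probability at most $e^{-4^j/2}$. A new arm therefore passes test $i$ with probability at most
$$F(5h_i)+\sum_{j\ge0}F(10\cdot2^jh_i)e^{-4^j/2}\le Ch_i^\beta.$$

It follows that each of the independent survivors has gap at most $h_k/6$ with probability at least $c$. Outside an event of probability
$$e^{-cwd_k}+2\lceil wd_k\rceil e^{-wd_k/2},$$
there is such a survivor, and all the new averages are within $h_k/6$ of their means. Then $|\theta_{k-1}-\bar\mu^*|\le h_k/3$, and the maximizing arm has gap at most $h_k/2=h_{k-1}$. Summed over $k$, the exceptional probabilities are at most $Ce^{-cw}$.

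It remains to bound the cost. A new arm reaches test $i$ with probability at most $Ch_i^\beta$, so its expected cost is at most $Cw\sum_{i=k}^Dd_ih_i^{\beta-2}$. For $\beta<2$ this is at most $Cwd_kh_k^{\beta-2}$, since $d_i\le d_k+i-k$. For $\beta>2$ it is at most $Cw$, since $d_i\le1+D-i$.

By Wald's identity, an accurate round has expected cost at most $Cw^2d_k^2h_k^{-\gamma}$, including step 2. As $d_k\le k+1$, all accurate rounds together have expected cost at most $Cw^2h^{-\gamma}$. By Markov's inequality, they exceed the limit with probability at most $C/w$. ∎

### B.3 One stage

**Lemma 2.** Fix $s>\sigma$. There are $w_0,c_0,C>0$ such that the following holds whenever $w_0\le w\le L$ and $\max(a\ell,h)\le c_0$.

(i) The number $\tau$ of pulls of Stage$(a,L,w)$ satisfies $\log\mathbb E\exp\big(a^2\tau/(2s^2)\big)\le CL/w$.

(ii) With probability at least $1-e^{-2L}$, the output has gap at most $a\ell+5h$.

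If $s>1$, the constants depend only on $s,\beta,E,E'$.

*Proof.* Choose $u\in(\sigma,s)$. For $|\lambda|\le1$, Assumption 1 and Taylor's formula give $\mathbb Ee^{\lambda(X-\mu)}\le1+\lambda^2\operatorname{Var}(X)/2+C|\lambda|^3$. Hence there is $x_0>0$ such that almost every arm with gap at most $x_0$ satisfies
$$\mathbb Ee^{\lambda(X-\mu)}\le e^{u^2\lambda^2/2}\quad\text{for }|\lambda|\le x_0.\tag{2}$$
If $s>1$, we take $u=(1+s)/2$ and $x_0=1$. For large $w_0$ and small $c_0$, we have
$$1\le a^2m\le2,\qquad mh^2\ge w^5,\qquad J\le2L/w,\qquad H_J\le\ell,$$
and a run of Find costs at most $2/(wa)^2$ pulls.

By Lemma 1, the event $\{|\widehat\mu-\bar\mu^*|\le h\}$ fails with probability at most $e^{-wL/8}$. Condition on a value of $\widehat\mu$ in this event, and ignore the limit on the length of the stage. Let $R$ be the check at which a candidate is rejected.

*Late rejections are unlikely for every arm.* We claim that, conditionally on the candidate,
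$$\mathbb P(R=j)\le\exp\Big(-\frac{a^2m(j-H_j)}{2u^2}\Big).\tag{3}$$
This is trivial for $j=1$, so let $j\ge2$. On $\{R=j\}$, check $j$ fails and all earlier checks succeed, so
$$W:=\sum_{i\le j}(\bar X_i-\bar X_j)\ge a\sum_{i\le j}(H_j-H_i)=a(j-H_j).$$
The average of the $k$-th block of $m$ pulls has weight $\alpha_k=\sum_{i=k}^j1/i-1$ in $W$. We have $|\alpha_k|\le\ell$, $\sum_k\alpha_k=0$, and
$$\sum_k\alpha_k^2=\sum_{i,i'\le j}\frac1{\max(i,i')}-j=j-H_j.$$

Suppose first that the gap is at most $x_0$. In $amW/u^2$, each pull has a coefficient of absolute value at most $a\ell/u^2\le x_0$. So (2) gives $\log\mathbb Ee^{amW/u^2}\le a^2m(j-H_j)/(2u^2)$, and Markov's inequality gives (3).

Suppose now that the gap exceeds $x_0$. All thresholds are at least $\bar\mu^*-4h-a\ell\ge\bar\mu^*-x_0/2$. The arm thus passes check $j-1$ with probability at most $e^{-(j-1)mx_0^2/8}$. For small $c_0$, this also implies (3).

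*Proof of (i).* Let $\lambda=a^2/(2s^2)$. By (3), every candidate satisfies
$$\sum_{j\le J}e^{\lambda mj}\,\mathbb P(R=j)\le K:=\sum_{j\ge1}\exp\Big(-\frac j2\big(u^{-2}-s^{-2}\big)+\frac{H_j}{u^2}\Big)<\infty.$$
If its gap is at most $h$, then its mean exceeds every threshold by at least $h$, and $\mathbb P(R=j)\le e^{-jw^5/2}$. Its gap exceeds $h$ with probability at most $C/w$. The cost $T$ of finding and testing one candidate therefore satisfies
$$\mathbb E[e^{\lambda T};\text{rejected}]\le e^{1/(sw)^2}\Big(\sum_{j\ge1}e^{j/s^2-jw^5/2}+\frac{CK}w\Big)\le\frac12$$
when $w_0$ is large.

Step 1 and the accepted candidate together cost at most $CL/(wa^2)$. When $\widehat\mu$ is inaccurate, we use $\tau\le9L/a^2$. The restart bound gives
$$\mathbb Ee^{\lambda\tau}\le2e^{CL/w}+e^{9L/(2s^2)-wL/8}\le3e^{CL/w}.$$
This proves (i), since $L/w\ge1$.

*Proof of (ii).* By (i) with $s^2=3/2$, the stage reaches its limit with probability at most $e^{-8L/3+CL/w}$. When $\widehat\mu$ is accurate, a candidate with gap above $a\ell+5h$ passes check $J$ with probability at most $e^{-Jmh^2/2}\le e^{-w^4L/2}$, and the expected number of candidates is at most $2$. The failure probability is thus at most
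$$e^{-8L/3+CL/w}+e^{-wL/8}+2e^{-w^4L/2}\le e^{-2L}.\qquad∎$$

### B.4 Chaining the stages

Fix $s>\sigma$ and $\eta\in(0,1)$. Let $\tau_i$ be the length of stage $i$, and let $h_i$ now denote its parameter $h$. Put
$$N_i=\tau_1+\dots+\tau_i,\qquad n_i=2(1+\eta)s^2L_i/a_i^2.$$
With the constant schedule and $L$ large, Lemma 2 applies to every stage. With the growing schedule,
$$(i-1)/\sqrt{w_i}\le\log(1/a_i)\le i+1,\tag{4}$$
so it applies to all but finitely many stages. These have a deterministically bounded total length.

The stages are independent, and $w_k$ and $L_k/w_k$ are nondecreasing. Jensen's inequality and Lemma 2(i) give
$$\log\mathbb E\exp\Big(\frac{a_i^2N_i}{2s^2}\Big)\le C+\frac{CL_i}{w_i}\sum_{k\le i}\frac{a_i^2}{a_k^2}\le C+\frac{CL_i}{\sqrt{w_i}}.$$
Hence, once $w_i$ and $L_i$ are large,
$$\mathbb P(N_i>n_i)\le e^{-(1+\eta/2)L_i}.\tag{5}$$

*Proof of (a).* For large $L$ we have $n_1\le L\ell^3\le n$. Choose $i$ with $n_i\le n<n_{i+1}$. Stage $k$ lasts at least $L/(wa_k^2)$ pulls, so it can end by time $n$ only if $a_{i+1}^2/a_k^2\le4s^2w$. For large $L$, at most $L$ indices $k\ge i$ satisfy this. By (5) and Lemma 2(ii), outside an event of probability $e^{-(1+\eta/2)L}+Le^{-2L}\le\delta$, we have
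$$r_n\le a_i\ell+5h_i,\qquad\text{where }a_i\le e^{1/\sqrt w}s\sqrt{2(1+\eta)L/n}.\tag{6}$$
For $\beta<2$ we have $h_i=a_i\sqrt\ell$, and $w\to\infty$ with $L$. The bound is then $(1+o(1))s\sqrt{1+\eta}\,\Psi(n,L)$, uniformly in $n$. Since $s>\sigma$ and $\eta$ are arbitrary, (a) follows. Taking $s>1$ gives its uniform version.

*Proof of (b).* The bounds in (5) and Lemma 2(ii) are summable. Almost surely, for all large $i$ and $N_i\le n<N_{i+1}$,
$$r_n\le a_i\ell_i+5h_i\qquad\text{and}\qquad n\le n_{i+1}.\tag{7}$$
By (4), $\log\log n_i\sim L_i$. Also $a_{i+1}\sim a_i$, and $\Phi$ is eventually decreasing. Therefore
$$\Phi(n)\ge\Phi(n_{i+1})\sim\frac{a_i\ell_i}{s\sqrt{1+\eta}}.$$
As $h_i=o(a_i\ell_i)$, we get $\limsup r_n/\Phi(n)\le s\sqrt{1+\eta}$. Let $s\downarrow\sigma$ and $\eta\downarrow0$ along sequences. ∎

## Appendix C. Full proof of Theorem 1

### C.1 Notation

Replace each reward $X$ by the loss $Y=(\bar\mu^*-X)/\sigma$, and rescale $z$ by $\sigma$. The loss of arm $z$ has law
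$$\rho_z(dy)=e^{zy-\psi(z)}\rho_0(dy),$$
where $\psi$ is smooth and strictly convex, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. The gap of this arm is $\sigma\psi'(z)$. We decrease $b$ so that $1/2\le\psi''\le2$ on $[-b,2b]$.

Let $v=\sigma^{-2}$. Assumption 1 gives $\psi''\le v$ on $I$. Together with Hoeffding's lemma, it also gives
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{v\lambda^2}\quad\text{for every mixture of the laws }\rho_z,\ z\in I.\tag{8}$$

Let $\mathcal H_n$ be the history after $n$ pulls, including the learner's random seed. For part (b), we allow *disclosures*: at some deterministic times, the parameter of the arm then recommended is added to the history.

The arm that is pulled or disclosed is always determined by the past. By induction, the parameters are therefore independent given the history. An undisclosed arm with $t$ pulls and total loss $S$ has posterior
$$\pi_{t,S}(dz)\propto e^{zS-t\psi(z)}\pi(dz),$$
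and its next loss has law $\int\rho_z\,\pi_{t,S}(dz)$. These posteriors have monotone likelihood ratios, so they are stochastically increasing in $S$.

### C.2 Three estimates

**Lemma 3.** (i) If $0<x\le u\le b$, then
$$\pi_{t,S}[0,x]\le C(x/u)^\beta e^{2uS^-+4tu^2}\pi_{t,S}[u,2u].$$

(ii) If $t\ge b^{-2}$ and $S=t\psi'(\hat z)$ with $\hat z\in[0,b]$, then $\int|z-\hat z|\,\pi_{t,S}(dz)\le C/\sqrt t$.

*Proof.* For (i), the log-likelihood at a point of $[0,x]$ exceeds that at a point of $[u,2u]$ by at most $2uS^-+4tu^2$. The ratio of the prior masses is at most $C(x/u)^\beta$.

For (ii), let $\omega=t^{-1/2}\le b$. The density bounds give $\pi[\hat z,\hat z+\omega]\ge c\omega(\hat z+\omega)^{\beta-1}$. They also give $\pi[\hat z-x,\hat z+x]\le Cx(\hat z+x)^{\beta-1}$ for $x\le b$. This extends to $x>b$, where the right side is bounded below. Hence, for $k\ge1$,
$$\pi[\hat z-k\omega,\hat z+k\omega]\le Ck^{\max(1,\beta)}\pi[\hat z,\hat z+\omega].$$
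Let $\Lambda(z)$ be the log-likelihood minus its maximum, which is attained at $\hat z$. Then $\Lambda\ge-1$ on $[\hat z,\hat z+\omega]$, and $\Lambda(\hat z\pm\omega)\le-1/4$. By concavity, $\Lambda(z)\le-|z-\hat z|/(4\omega)$ whenever $|z-\hat z|\ge\omega$. The integral is therefore at most $C\omega\sum_{k\ge1}k^{1+\max(1,\beta)}e^{-(k-1)/4}$. ∎

The next lemma replaces a union bound over the arms, which would introduce $\log n$.

**Lemma 4.** Consider any law under which each loss, given the past, is drawn from a mixture of the $\rho_z$, $z\in I$. For each arm, write the sum of its first $t$ losses as $S_t=G_t+M_t$, where $G_t\ge0$ is the sum of their conditional means. Let $\lambda>0$ and $y\ge1$. With probability at least $1-v\lambda^2n/y$, throughout the first $n$ pulls, every arm satisfies
$$|M_t|\le\frac{\log(4y)}\lambda+v\lambda t.$$

*Proof.* Let $\kappa=v\lambda^2$. Give an arm with $t$ pulls the potential $V=e^{-\kappa t}(\cosh(\lambda M_t)-1)\ge0$, which is zero before its first pull. By (8), its expected potential after one more pull is at most
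$$e^{-\kappa t}\cosh(\lambda M_t)-e^{-\kappa(t+1)}\le V+\kappa.$$
So the sum of all potentials, plus $\kappa$ times the number of remaining pulls, is a nonnegative supermartingale starting at $\kappa n$. By the maximal inequality, it stays below $y$ with probability at least $1-\kappa n/y$. Finally, $V\le y$ implies $e^{\lambda|M_t|}\le4ye^{\kappa t}$. ∎

**Lemma 5.** For every algorithm, $n\ge1$ and $x>0$, we have $\mathbb P(r_n\le\sigma x)\le C(x\sqrt n)^{\min(1,\beta/2)}$.

*Proof.* We make no disclosures. Let $\zeta=x\sqrt n$. We may assume that $\zeta\le\min(1/4,b^2)$. Put $u=\sqrt{\zeta/n}$, so that $2x\le u\le b$ and $x/u=\sqrt\zeta$.

Apply Lemma 4 with $\lambda=u$ and $y=1$. With probability at least $1-v\zeta$, all arms have $uS^-\le\log4+v$. They also have $tu^2\le1$. A gap of at most $\sigma x$ requires $z\le2x$, and by Lemma 3(i) this then has posterior probability at most $C\zeta^{\beta/2}$. ∎

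### C.3 The change of measure

**Lemma 6.** Fix $\eta\in(0,1/10)$, and let $L$ exceed a constant depending only on $\eta$ and the reservoir. For $n\ge L\ell^3$, put
$$a=(1-3\eta)\sqrt{2L/n},\qquad\varepsilon=(1-4\eta)a\ell.$$
Suppose that all disclosures occur by a time $n_0\le n/L$. Let $B\in\mathcal H_{n_0}$ be an event on which all disclosed arms have gap greater than $\sigma\varepsilon$. Then every algorithm satisfies
$$\mathbb P\big(B\cap\{r_n>\sigma\varepsilon\}\big)\ge e^{-(1-\eta)L}\big(\mathbb P(B)-3v/\ell\big).$$

*Proof.* Since $\varepsilon\le\sqrt{2/\ell}$, we may assume that $a\le\varepsilon\le b/5$ and that $|\psi''-1|\le\eta$ on $[0,5\varepsilon]$. Define
$$t_0=\lceil\ell^2/a^2\rceil,\qquad t_1=\frac L{\ell^3a^2},\qquad\phi(z)=\max\big(z,\min(z+a,4\varepsilon)\big).$$
Then $n_0\le t_0\le t_1$, and $\phi$ is nondecreasing and $1$-Lipschitz.

We define a law $\mathbb Q$ on histories. When an undisclosed arm with statistics $(t,S)$ and $t\ge t_0$ is pulled, its loss is drawn from $\int\rho_{\phi(z)}\pi_{t,S}(dz)$. All other transitions are those of $\mathbb P$. In particular, $\mathbb Q(B)=\mathbb P(B)$.

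*Step 1: the cost of $\mathbb Q$.* Let $d=\phi(z)-z\in[0,a]$. If $d>0$, then $z+(1+\eta)d\le5\varepsilon$. Identify laws with their densities with respect to $\rho_0$. Taylor's formula at $z+d$ gives
$$\log\int\rho_{z+d}^{1+\eta}\rho_z^{-\eta}=\psi(z+(1+\eta)d)-(1+\eta)\psi(z+d)+\eta\psi(z)\le\frac{\eta(1+\eta)^2a^2}2.$$
The map $(q,p)\mapsto q^{1+\eta}p^{-\eta}$ is convex, so the same bound holds after mixing both laws over $z$. Let $Z=d\mathbb Q/d\mathbb P$ on $\mathcal H_n$. Successive conditioning gives
$$\mathbb E_{\mathbb Q}Z^\eta\le e^{\eta(1+\eta)^2na^2/2}\le e^{\eta(1-3\eta)L}.$$
The event $\xi_1=\{Z\le e^{(1-2\eta)L}\}$ therefore satisfies $\mathbb Q(\xi_1^c)\le e^{-\eta^2L}\le v/\ell$.

*Step 2: fluctuations under $\mathbb Q$.* Decompose $S_t=G_t+M_t$ using the conditional means under $\mathbb Q$. Let $\xi_2\in\mathcal H_n$ be the event that all arms satisfy, throughout,
$$|M_t|\le\eta a\max(t,t_0).\tag{9}$$
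Apply Lemma 4 with $\lambda=a/\sqrt\ell$ and $y=L$. The resulting bound on $|M_t|$ is at most $(2t_0+vt)a/\sqrt\ell$, which implies (9). Hence $\mathbb Q(\xi_2^c)\le2v/\ell$.

*Step 3: the drift.* Let $g(t,S)=\int\psi'(\phi(z))\,\pi_{t,S}(dz)$ be the conditional mean of a modified loss. We claim that, for $t\ge t_0$,
$$g(t,S)\ge\min(S/t,2\varepsilon)+(1-2\eta)a.\tag{10}$$
If $S<0$, this follows from $\phi\ge a$. If $S/t=\psi'(\hat z)\in[0,2\varepsilon]$, then $\hat z\le3\varepsilon$ and $\phi(\hat z)=\hat z+a$. Since $\psi'\circ\phi$ is $v$-Lipschitz, Lemma 3(ii) gives
$$g(t,S)\ge\psi'(\hat z+a)-C/\sqrt t\ge S/t+(1-\eta)a-Ca/\ell,$$
which implies (10). The case $S/t>2\varepsilon$ follows because $g$ is nondecreasing in $S$.

Now work on $\xi_2$. Fix an undisclosed arm, and put $x_t=\min(G_t/t,2\varepsilon)\ge0$. For $t\ge t_0$, (9) and (10) give $G_{t+1}\ge(t+1)x_t+(1-3\eta)a$. Therefore
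$$x_{t+1}\ge\min\Big(2\varepsilon,\ x_t+\frac{(1-3\eta)a}{t+1}\Big),$$
and by induction
$$x_t\ge\min\Big(2\varepsilon,\ (1-3\eta)a\log\frac{t+1}{t_0+1}\Big).$$
For $t\ge t_1$, the logarithm is at least $\ell-5\log\ell-\log3$. Using (9) again, we obtain
$$S_t/t\ge\varepsilon+a\quad\text{whenever }t\ge t_1.\tag{11}$$

*Step 4: no arm is safe to recommend.* We show that on $B\cap\xi_2$, every arm has gap greater than $\sigma\varepsilon$ with posterior probability at least $e^{-\eta L}$ under $\mathbb P$. For disclosed arms, this holds by the choice of $B$. Consider an undisclosed arm with final statistics $(t,S)$.

Suppose that $t\ge t_1$. By (11) and monotonicity in $S$, it suffices to treat $S/t=\psi'(\hat z)=\varepsilon+a$. Then $\psi'(z)\le\varepsilon$ requires $\hat z-z\ge a/2$. By Lemma 3(ii), this has posterior probability at most $C/(a\sqrt t)\le1/2$.

Suppose that $t<t_1$. Then $S^-\le\eta at_1$, by (9) and $G_t\ge0$. Apply Lemma 3(i) with $x=u=3\varepsilon$, and use $\varepsilon^2t_1\le L/\ell$. This gives
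$$\pi_{t,S}[3\varepsilon,\infty)\ge\big(1+Ce^{42L/\ell}\big)^{-1}\ge e^{-\eta L},$$
which suffices because $\psi'(3\varepsilon)>\varepsilon$.

The recommendation is $\mathcal H_n$-measurable. Consequently,
$$\mathbb P(B\cap\{r_n>\sigma\varepsilon\})\ge e^{-\eta L}\,\mathbb P(B\cap\xi_1\cap\xi_2)\ge e^{-(1-\eta)L}\,\mathbb Q(B\cap\xi_1\cap\xi_2).$$
By Steps 1 and 2, the last probability is at least $\mathbb P(B)-3v/\ell$. ∎

### C.4 Proof of part (a)

Apply Lemma 6 with no disclosures and with $B$ the whole space. We have $\varepsilon\ge(1-7\eta)\Psi(n,L)$, and the probability bound exceeds $e^{-L}$ for large $L$. Since $\eta$ is arbitrary, (a) follows. ∎

### C.5 Proof of part (b)

Fix $\eta\in(0,1/10)$, and let $n_j=\lceil\exp(j^{1+\eta})\rceil$, so that $n_{j-1}/n_j\le2e^{-j^\eta}$. For large $j$, let $\varepsilon_j$ be the value of $\varepsilon$ in Lemma 6 for $n=n_j$ and $L=\log j$.

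Make a disclosure at each time $n_j$, which the algorithm ignores. Let $\mathcal G_j$ be the history just after this disclosure. Then $A_j=\{r_{n_j}>\sigma\varepsilon_j\}$ belongs to $\mathcal G_j$. Put $p_j=\mathbb P(A_j\mid\mathcal G_{j-1})$.

Let $U_j\in\mathcal G_{j-1}$ be the event that $r_{n_i}>\sigma\varepsilon_j$ for all $i<j$. For large $j$ we have $\varepsilon_j\sqrt{n_{j-1}}\le e^{-j^\eta/3}$. Lemma 5 then gives
$$\mathbb P(U_j^c)\le Cj\exp\big(-\tfrac13\min(1,\beta/2)\,j^\eta\big)\to0.$$
Apply Lemma 6 with $n_0=n_{j-1}$ to the event $B_j=U_j\cap\{p_j<1/j\}$. We obtain
$$\frac1j\ge\mathbb P(B_j\cap A_j)\ge j^{-(1-\eta)}\big(\mathbb P(B_j)-o(1)\big).$$
Hence $\mathbb P(B_j)\to0$, and so $\mathbb P(p_j<1/j)\to0$.

It follows that
$$\frac1{\log k}\sum_{j\le k}\frac{\mathbf 1\{p_j<1/j\}}j\to0$$
in mean, and hence almost surely along a subsequence. Along this subsequence, $\sum_{j\le k}p_j\ge(1-o(1))\log k$. Thus $\sum_jp_j=\infty$ almost surely, and by Lévy's lemma infinitely many $A_j$ occur.

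Finally, $\log\log n_j\sim(1+\eta)\log j$. So, almost surely,
$$\limsup_n\frac{r_n}{\Phi(n)}\ge\frac{1-7\eta}{\sqrt{1+\eta}}\,\sigma.$$
Let $\eta\downarrow0$ along a sequence. ∎

## Appendix D. Proofs of the extensions

**Proof of Corollary 2.** Statements (4)–(7) remain valid when all $w_i$ equal a large constant $w$, and now $h_i=(w^5a_i^2)^{1/\beta}$. The first upper bound follows from (6). For the second, (7) gives $r_n=\mathcal O(a_i^{2/\beta})$ and
$$\frac{\log\log n}n\ge\frac{\log\log n_{i+1}}{n_{i+1}}\ge ca_i^2.$$

For the lower bounds, generate the gaps as $F^{-1}(U_k)$, with $U_k$ independent and uniform on $[0,1]$. The recommended arm is among the first $n$, so $E'r_n^\beta\ge\min_{k\le n}U_k$. This minimum exceeds $L/(2n)$ with probability $(1-L/(2n))^n>e^{-L}$. Moreover,
$$\limsup_n\frac{n\min_{k\le n}U_k}{\log\log n}=1\quad\text{almost surely}$$
by Robbins and Siegmund (1972). ∎

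For the two propositions, fix a constant $w$ for which the failure probability in Lemma 1 is at most $1/4$. We work in periods $i=1,2,\dots$ and report the output of the last completed period. It suffices to show that, almost surely, for all large $i$, period $i$ has error at most $2^{-i}$ and length $\mathcal O(4^i\log i)$. Indeed, a time $n$ in period $i+1$ then satisfies $n\le C4^i\log i$, and hence $\log\log n/n\ge c4^{-i}$.

**Proof of Proposition 1.** The assumptions hold because $F(2^{-k})=2^{-k\beta}$. In period $i$, put $x=2^{-i}$, $m=16/x^2$ and $J=\lceil\log(i+1)\rceil$. Take candidates from Find$(x,w)$, and test them as in step 3 of Algorithm 2, with the constant threshold $-3x/2$. The period ends at the first acceptance.

Every mean is at distance at least $x/2$ from the threshold. So an arm with gap at most $x$ fails check $j$ with probability at most $e^{-2j}$, and any other arm passes it with probability at most $e^{-2j}$. Hence
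$$\mathbb P(R=j)\le e^{-2(j-1)},\qquad\mathbb P(\text{rejected})\le\frac14+\sum_{j\ge1}e^{-2j}<\frac12.$$
A candidate rejected at check $j$ costs at most $Cj/x^2$ pulls. There is therefore $c>0$, independent of $i$, such that $\mathbb E[e^{cx^2T};\text{rejected}]\le3/4$.

By the restart bound, the length $\tau$ of the period satisfies $\mathbb Ee^{cx^2\tau}\le4e^{CJ}$. Thus $\tau=\mathcal O(4^iJ)$ outside an event of probability $e^{-2J}$. The output has gap above $x$ with probability at most $2e^{-2J}$. These probabilities are summable in $i$. ∎

**Proof of Proposition 2.** In period $i$, take a median of the numbers returned by $\lceil16\log(i+1)\rceil$ runs of Find$(2^{-i},w)$. This takes $\mathcal O(4^i\log(i+1))$ pulls. The error exceeds $2^{-i}$ with probability at most $(i+1)^{-2}$, which is summable. ∎
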